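# How Fast FALCONS Converges: Worst-Case Setup and Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Furcy and Koenig proved that the real-time search method FALCONS converges to a shortest path from admissible initial values, but gave no rate. This report supplies upper and lower bounds for state spaces with $n$ states, $m$ actions, and finite start and goal distances at most $D$. With unit costs and integer initial values, FALCONS converges in $O(n\log D)$ trials in undirected spaces, which is tight up to the logarithm. In directed spaces of this kind, its worst case is $\Theta(nD)$ trials and $\Theta(nD^2)$ action executions. With real costs in $[1,2]$, its worst case is $2^{\Theta(m)}$ trials, even in undirected spaces with consistent values.

We then remove the exponential behavior by changing one line of the algorithm. The new method acts exactly like FALCONS in undirected unit-cost spaces with consistent integer values, which include all of the original test domains. With arbitrary integer costs and integer values, its worst case is $\Theta(n\log D)$ trials that change an h-value. With real costs of at least $c_{min}$, it converges in $O(nm\log(2mD/c_{min}))$ trials.

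---

1. $s:=s_{start}$.

2. Unless $s=s_{goal}$, select $s'\in succ(s)$ as follows, where $f(v):=\max(g(v)+h(v),\,h(s_{start}))$.
   - FALCONS minimizes $f(s')$ and, among the minimizers, $c(s,s')+h(s')$.
   - SOFT-FALCONS minimizes $c(s,s')+h(s')+2f(s')$.

   Any successor that remains tied may be taken. **[TB2]**

3. If $s\ne s_{start}$: **[G-UPDATE]**
$$g(s):=\max\Big(g(s),\ \min_{v\in pred(s)}(g(v)+c(v,s)),\ \max_{v\in succ(s)}(g(v)-c(s,v))\Big).$$
   If $s\ne s_{goal}$: **[H-UPDATE]**
$$h(s):=\max\Big(h(s),\ \min_{v\in succ(s)}(c(s,v)+h(v)),\ \max_{v\in pred(s)}(h(v)-c(v,s))\Big).$$

4. End the trial if $s=s_{goal}$. Otherwise set $s:=s'$ and return to Step 2.

Figure 1: FALCONS (Furcy & Koenig 2000a) and SOFT-FALCONS

---

## 1 Introduction

This report has two parts. The first describes four worst-case domains and our measures of convergence. The second proves upper bounds for general state spaces and uses those domains to prove lower bounds.

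LRTA* (Korf 1990) always moves to a successor with the smallest estimated cost to go. FALCONS (Figure 1) instead moves to a successor with the smallest f-value, and it often converges faster in experiments (Furcy & Koenig 2000a; 2001). The closest earlier result is Theorem 3 of (Furcy & Koenig 2000b): with admissible values and systematic tie-breaking, FALCONS eventually repeats one shortest path. For integer data, the argument there implicitly gives $O(nD)$ trials and, with unit costs, $O(n^2D)$ action executions. We know of no better bounds for FALCONS.

The table summarizes our worst-case results. A *learning trial* is one that changes an h-value, and every other trial follows a shortest path. The upper bounds hold for all admissible initial values and all tie-breaking, except that rows with unit or integer costs require integer initial values. Theorems 5 and 6 give the parameter ranges of the lower bounds.

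| Method | State space | Learning trials |
|---|---|---|
| FALCONS | undirected, unit costs | $O(n\log D)$ and $\Omega(n)$ |
| FALCONS | undirected, integer costs at most $W$ | $O(nW\log n)$, and $\Omega(nW)$ if $W\le2^{n/10}$ |
| FALCONS | directed, unit costs | $\Theta(nD)$, with travel cost $\Theta(nD^2)$ |
| FALCONS | real costs in $[1,2]$ | $2^{\Theta(m)}$ |
| SOFT-FALCONS | directed, integer costs | $\Theta(n\log D)$ |
| SOFT-FALCONS | directed, real costs | $O(nm\log(2mD/c_{min}))$ |

Charging travel to increases of the h-values is a standard technique for methods that minimize the cost to go (Koenig & Simmons 1993; Shimbo & Ishida 2003). Bulitko and Lee (2006) analyze a broad family of LRTA* variants, and Sturtevant and Bulitko (2016) give lower bounds for reaching the goal once. These analyses do not cover the moves in which FALCONS departs from LRTA*. We pay for such moves with increases of the f-values. We also show that a nearly optimal trial leaves the relevant values nearly exact, so that a *product* of errors shrinks geometrically.

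Two other ideas are borrowed. The use of powers of two in our exponential example recalls the example of Martelli (1977) for A*, although our values are consistent. The counting of scales in Theorem 4 adapts a lemma of Goemans (Radzik 1998; Goemans, Gupta, & Jaillet 2017).

We leave the logarithmic gap in the first two rows open. We also claim no worst-case advantage over LRTA*. It has at most $n$ learning trials, because the last h-value that it changes in a trial becomes exact. Our lower bounds thus show that FALCONS can be exponentially slower than LRTA*. SOFT-FALCONS avoids this while keeping the speedups reported in (Furcy & Koenig 2000a), since it makes the same moves as FALCONS in those experiments (Lemma 8).

## 2 Worst-Case Setup

### 2.1 Domains and Heuristics

The **Fan** domain has parameters $M\ge1$ and $L\ge2$. It is undirected and has unit costs. It consists of a path $p_0=s_{start},\dots,p_L=s_{goal}$ and states $v_1,\dots,v_M$, each adjacent to $p_0$ and $p_1$. Initially $g(p_j)=j$, $h(p_j)=L-j$, $g(v_i)=1$, and $h(v_i)=L-1$. Here $n=M+L+1$ and $D=L$.

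The **Relay** domain has parameters $M\ge1$ and $L\ge5$. It is directed, and its actions, all of cost one, are:

- $s_{start}=p_0\to p_1\to\dots\to p_L$;
- $p_L\to v_i\to q$ for $1\le i\le M$, and $q\to q'\to q$;
- $z_0\to z_1\to\dots\to z_{L+1}=s_{goal}\to z_0$;
- $v_i\to z_1$ for all $i$, $q\to z_1$, and $p_L\to r\to z_2$.

We call $p_j,v_i,q,q'$ the *core* states. Initially $g(p_j)=g(z_j)=j$, $g(v_i)=g(r)=L+1$, $g(q)=L+2$, and $g(q')=L+3$. Core states have $h=L+3-g$, while $h(z_j)=L+1-j$ and $h(r)=L$. The unique shortest path passes through $r$ and costs $2L+1$. Here $n=M+2L+6$ and $D=2L+2$.

The **Diamond** domain has integer parameters $N>k\ge0$ and $B>R$, where $R:=2^k$. It is undirected, and its states lie in layers $0,\dots,L$, where $L:=2N+1$.

- The *core* contains $p_0,\dots,p_N$, with $p_i$ in layer $2(N-i)$ and $p_N=s_{start}$. For $1\le i\le N$, it also contains two states $v_i,w_i$ in layer $2(N-i)+1$, both adjacent to $p_i$ and $p_{i-1}$.
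- The *lane* is a path $z_0,\dots,z_L=s_{goal}$, with $z_j$ in layer $j$.
- Each core state in layer $j$ is joined to $z_{j+1}$ by an edge called its *exit*.

Let $\pi_i:=\max(R/2^i,1)$. Each edge costs $B$ plus a *surcharge*. The surcharge is $R$ on the exit of $p_0$ and $2R$ on all other exits. It is $\pi_i$ on the edge between $w_i$ and $p_{i-1}$ for $1\le i\le k$, and zero elsewhere. For $s$ in layer $j$, we set
$$g(s)=jB,\qquad h(s)=(L-j)B+\eta(s).$$
Initially $\eta(w_i)=\pi_i$ for $1\le i\le k$, and $\eta=0$ elsewhere. There are $5N+3$ states, each with at most five neighbors. A shortest path costs $LB+R$.

The **Loop** domain has integer parameters $L,E\ge1$. It has unit-cost actions $s_{start}=p_0\to\dots\to p_{L+1}\to p_L$ and $s_{goal}\to z_0\to s_{goal}$, and an action $p_L\to s_{goal}$ of cost $E$. Initially $g(p_j)=j$, $h(p_j)=L+1-j$, $g(z_0)=h(s_{goal})=0$, and $h(z_0)=g(s_{goal})=1$. Here $n=L+4$ and $D=L+E+1$.

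All four domains have two properties that can be checked action by action:

**P1** The initial values are consistent (see Section 3.1).

**P2** Every state $s$ other than $s_{start}$ and $z_0$ has a predecessor $v$ with $g(v)+c(v,s)=g(s)$.

### 2.2 Setup

A *trial* is one execution of Figure 1. Trials are repeated indefinitely, and the values carry over. We write $T$ for the number of learning trials and call their combined cost the *travel cost*. The *excess* of a trial is its cost minus the value of $h(s_{start})$ at its beginning. By admissibility, the excess is at least the amount by which the trial is longer than a shortest path. We write $X$ for the sum of the excesses of all trials. The travel cost is then at most $TD+X$.

TB2 is *systematic* if its choice depends only on the current state and the set of tied successors. In that case, Lemma 4 shows that trial $T+1$ and all later trials follow the same shortest path. Furcy and Koenig end an experimental run only when the g-values have stopped changing as well. Lemma 4 shows that such a run has at most $T+2D/c_{min}+2$ trials.

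## 3 Theoretical Results

### 3.1 Definitions

The state space has $n$ states and $m$ actions. An action leads from a state $s$ to a different state $s'\in succ(s)$ at cost $c(s,s')$, in which case $s\in pred(s')$. We take $s_{start}\ne s_{goal}$. The distance from the start to $s$ is $sd(s)$, the distance from $s$ to the goal is $gd(s)$, and $C^*:=gd(s_{start})$.

$D$ is the largest finite value of $sd$ or $gd$. The smallest and largest action costs are $c_{min}$ and $W$, and $K:=\lfloor D/c_{min}\rfloor\ge1$. Note that $D\le(n-1)W$.

**D1** Values are *admissible* if $0\le g\le sd$ and $0\le h\le gd$.

**D2** Nonnegative g-values are *consistent* if $g(s_{start})=0$ and $g(s')\le g(s)+c(s,s')$ for every action. Nonnegative h-values are *consistent* if $h(s_{goal})=0$ and $h(s)\le c(s,s')+h(s')$ for every action. Consistent values are admissible.

**D3** A state space is *undirected* if each action has a reverse action of equal cost.

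**D4** A successor $s'$ of $s$ is *greedy* if it minimizes $c(s,s')+h(s')$.

**D5** A change of a value in Step 3 is a *backup* if the new value equals the second argument of the outer maximum. Otherwise it is a *pathmax change* (cf. Mérő 1984).

### 3.2 Notation

**Values and errors.** Let $\phi:=g+h$. For states reachable from the start, let
$$\alpha:=gd-h,\qquad \beta:=sd+gd-\phi.$$
Admissibility gives $0\le\alpha\le D$ and $\alpha\le\beta\le2D$.

**Iterations.** Within a trial, iteration $t=0,1,\dots$ takes place in state $s_t$. A superscript $t$ denotes a value at the beginning of that iteration. Let $H:=h^0(s_{start})$ and $\psi^t(s):=\max(\phi^t(s),H)$. The increases in iteration $t$ are
$$\delta_t:=h^{t+1}(s_t)-h^t(s_t),\qquad u_t:=\psi^{t+1}(s_t)-\psi^t(s_t).$$
Their sums over the trial, including the iteration at the goal, are $\Delta$ and $U$. The excess of the trial is $e$.

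**Moves.** Let $c_t:=c(s_t,s_{t+1})$. Let $b_t:=s_{t+1}$ if $s_{t+1}$ is greedy, and let $b_t$ be any greedy successor of $s_t$ otherwise. Define
$$x_t:=c_t+h^t(s_{t+1})-c(s_t,b_t)-h^t(b_t),\qquad d_t:=f^t(b_t)-f^t(s_{t+1}).$$
Iteration $t$ does not change the values of $b_t$ or $s_{t+1}$.

### 3.3 Assumptions

**A1** There are finitely many states.

**A2** The goal can be reached from every state.

**A3** Every action has positive cost.

**A4** The initial values satisfy D1.

**A5** The initial g-values satisfy D2.

**A6** All costs and initial values are integers.

A1-4 are the assumptions of Furcy and Koenig's convergence theorem. A5 is needed only when G-UPDATE is omitted. If the costs are integers, rounding the initial values up achieves A6 and preserves A4.

### 3.4 Proofs

We begin with the form of the values and the effect of a single move. These give termination and convergence for real costs (Theorems 1 and 2). A potential argument then gives the rates (Theorems 3 and 4), and the lower bounds come last (Theorems 5 and 6). A statement that names no method applies to both methods, and TB2 is arbitrary unless stated otherwise.

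**Lemma 1**
*Under assumptions A1-4:*

1. *The values never decrease and stay admissible.*
2. *Immediately after Step 3 in $s$, we have $g(s)\ge g(v)-c(s,v)$ for all $v\in succ(s)$ and $h(s)\ge h(v)-c(v,s)$ for all $v\in pred(s)$. If $s\ne s_{goal}$, then also $h(s)\ge c(s,b)+h(b)$ for every greedy successor $b$.*
3. *Consistent values stay consistent and change only by backups.*

**Proof:**
1. These are Lemmata 1 and 2 of (Furcy & Koenig 2000b). They do not depend on how successors are selected, since each argument of each maximum is at most the true distance.

2. This is immediate whenever the update is applied. The exceptions are $g(s_{start})=0$ and $h(s_{goal})=0$, for which the inequalities follow from the admissibility of $g(v)$ and $h(v)$.

3. By consistency, the third argument of the maximum is at most the first, and the first is at most the second. Raising $h(s)$ to $\min_v(c(s,v)+h(v))$ respects the inequalities for actions leaving $s$ and only loosens those for actions entering $s$. The argument for $g$ is symmetric. ■

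For real costs, monotonicity and boundedness alone do not imply that the values change finitely often. The next lemma supplies this step.

**Lemma 2**
*Under assumptions A1-4, every value is derived from an initial value by a chain of at most $K$ pathmax changes followed by at most $K$ backups. Over all trials, the h-values change at most $n^2\binom{m+K}{K}^2$ times, and so do the g-values.*

**Proof:**
Each change copies the current value of a neighbor, adding an action cost in a backup and subtracting one in a pathmax change. Tracing these copies back in time gives a chain that starts at an initial value.

Suppose that the current value of $h(v)$ was produced by a backup. Then $h(v)\le c(v,s)+h(s)$ held for all successors $s$ at that time, and it still holds because $h(s)$ has not decreased. Hence no pathmax change copies this value. The same is true of $g$. So all pathmax changes in a chain precede all backups.

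The values in a chain lie in $[0,D]$. This follows from admissibility, except for the initial g-value of an unreachable state. Such a value can be copied only by a backup, whose result is larger and at most $D$. Each link changes the value by at least $c_{min}$, so there are at most $K$ links of either kind.

A value is thus determined by one of $n$ initial values and two multisets of at most $K$ actions. This leaves at most $n\binom{m+K}{K}^2$ possibilities, and each state takes each of them at most once. ■

**Lemma 3**
*Under assumptions A1-4, every move satisfies:*

1. *Either $s_{t+1}$ is greedy and $x_t=d_t=0$, or $x_t>0$ and $d_t>0$. For SOFT-FALCONS, $x_t\le2d_t$.*
2. $c_t+h^{t+1}(s_{t+1})\le h^t(s_t)+\delta_t+x_t$.
3. $\psi^{t+1}(s_{t+1})\le\psi^t(s_t)+u_t-d_t$.
4. *If the state space is undirected and $x_t>0$, then $x_t\le u_{t+1}+2W-d_t$.*

**Proof:**
Write $s=s_t$, $s'=s_{t+1}$, and $b=b_t$. By Lemma 1(2),
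$$g^{t+1}(s)\ge g^t(b)-c(s,b),\qquad h^{t+1}(s)\ge c(s,b)+h^t(b).\tag{1}$$

1. If $s'$ is not greedy, then $x_t>0$. FALCONS can then select $s'$ only if $f^t(s')<f^t(b)$. SOFT-FALCONS can select it only if $x_t\le2d_t$.

2. This is the second inequality of Equation 1, rewritten with $x_t$ and $\delta_t$.

3. Adding the two inequalities gives $\psi^{t+1}(s)\ge\psi^t(b)$. It remains to show that
$$\psi^t(b)\ge\psi^t(s')+d_t.\tag{2}$$
This is trivial if $b=s'$. Otherwise $f^t(b)>f^t(s')\ge h^t(s_{start})\ge H$, so $f^t(b)=\phi^t(b)=\psi^t(b)$. Equation 2 follows because $\psi^t(s')\le f^t(s')$.

4. The state $s$ is a successor of $s'$. Lemma 1(2) for iteration $t+1$ and Equation 1 give
$$g^{t+2}(s')\ge g^{t+1}(s)-c_t\ge g^t(b)-c(s,b)-c_t.$$
In addition,
$$h^{t+2}(s')\ge h^t(s')=h^t(b)+c(s,b)-c_t+x_t.$$
We add these and use $\phi^t(b)=\psi^t(b)$ and Equation 2:
$$\psi^{t+2}(s')\ge\phi^t(b)+x_t-2c_t\ge\psi^t(s')+d_t+x_t-2W.$$
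The claim follows since $u_{t+1}=\psi^{t+2}(s')-\psi^t(s')$. ■

**Theorem 1 (Termination)**
*Under assumptions A1-4, every trial reaches the goal, whether or not TB2 is systematic.*

**Proof:**
By Lemma 2, an infinite trial would eventually change no value. From then on, Lemma 3(1-3) shows that every move strictly decreases the pair $(\psi,h)$ of the current state in lexicographic order. No state could then be repeated, which contradicts A1. ■

**Lemma 4**
*Under assumptions A1-4, consider a trial that changes no h-value.*

1. *Its cost equals $H$, and $H=C^*$.*
2. *If TB2 is systematic, all later trials follow the same path and change no h-value. If we number the given trial 1, then no g-value changes after trial $2K+1$.*

**Proof:**
1. We show by induction that $c_0+\dots+c_{t-1}+h(s_t)\le H$. Suppose that this holds for some $s_t\ne s_{goal}$, and let $b$ be a greedy successor. Since $h(s_t)$ does not change, $c(s_t,b)+h(b)\le h(s_t)$. Therefore
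$$g(b)+h(b)\le sd(b)+h(b)\le c_0+\dots+c_{t-1}+c(s_t,b)+h(b)\le H.$$
So every greedy successor has the smallest possible f-value, namely $H$. Under either method, the set passed to TB2 is thus exactly the set of greedy successors. This completes the induction. At the goal, we find that the cost is at most $H\le C^*$, so equality holds throughout.

2. Both H-UPDATE and the set of greedy successors depend only on the h-values. By the same induction, each later trial repeats the path without changing an h-value. The path is shortest, so it visits each of its states once.

Suppose that a pathmax change of $g(s)$ in trial $j\ge2$ copies $g(v)$. By Lemma 1(2), $g(v)$ has changed since the visit to $s$ in trial $j-1$. By the proof of Lemma 2, its current value came from a pathmax change. By induction on time, a pathmax change in trial $j$ therefore ends a chain of at least $j$ pathmax changes. So only backups occur after trial $K$.

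We claim that a backup in trial $K+j$ replaces a value $y\ge(j-1)c_{min}$. This is trivial for $j=1$. For $j\ge2$, some predecessor $v$ satisfied $g(v)+c(v,s)\le y$ at the previous visit to $s$, and it no longer does. In between, in trial $K+j-1$ or $K+j$, a backup at $v$ replaced a value of at most $y-c_{min}$. The claim follows by induction on time. Since $y\le D$, we get $j\le K+1$. ■

**Theorem 2 (Convergence with real costs)**
*Under assumptions A1-4, $T\le n^2\binom{m+K}{K}^2$, and every non-learning trial follows a shortest path. If all costs lie in $[1,2]$, then $T=2^{O(m)}$.*

**Proof:**
Combine Theorem 1 with Lemmata 2 and 4(1). For costs in $[1,2]$, we have $K\le2(n-1)\le2m$. ■

**Lemma 5**
*Under assumptions A1-4, every trial satisfies $e\le\Delta+\lambda U$, where*

1. *$\lambda=2$ for SOFT-FALCONS,*
2. *$\lambda=2W$ for FALCONS in an undirected state space under A6, and*
3. *$\lambda=D+W-1$ for FALCONS in any state space under A6.*

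**Proof:**
Summing Lemma 3(2) over the trial gives $e\le\Delta+\sum_tx_t$. Summing Lemma 3(3), with $\psi^0(s_0)=H$ and $\psi\ge H$, gives $\sum_td_t\le U$. It remains to show that $\sum_tx_t\le\lambda U$. Under A6, $x_t>0$ implies $d_t\ge1$.

1. By Lemma 3(1), $x_t\le2d_t$.
2. By Lemma 3(4), $x_t\le u_{t+1}+(2W-1)d_t$ for all $t$.
3. By admissibility, $x_t\le W+D-1$. Hence $x_t\le(W+D-1)d_t$. ■

Lemma 5 says that a trial with large excess learns a lot. The next lemma says that a trial with small excess leaves small errors where it learns.

**Lemma 6**
*Under assumptions A1-4, iteration $t$ of a trial with excess $e$ lowers $\alpha(s_t)$ by $\delta_t$ and $\beta(s_t)$ by at least $u_t$. Moreover, $\alpha^{t+1}(s_t)\le e$, and $\beta^{t+1}(s_t)\le e$ if $u_t>0$.*

**Proof:**
The first statement follows from the definitions. Let $C=H+e$ be the cost of the trial, and let $C_t:=c_0+\dots+c_{t-1}$. Then $sd(s_t)\le C_t$ and $gd(s_t)\le C-C_t$.

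For $t\ge1$, Lemma 1(2) gives $h^{t+1}(s_t)\ge h^t(s_{t-1})-c_{t-1}$. By induction, $h^{t+1}(s_t)\ge H-C_t$. Hence $\alpha^{t+1}(s_t)\le C-H=e$.

If $u_t>0$, then $\phi^{t+1}(s_t)>H$. Hence $\beta^{t+1}(s_t)<C-H=e$. ■

**Lemma 7**
*Under assumptions A1-4, suppose that $\lambda\ge1$ and that every trial satisfies $e\le\Delta+\lambda U$. Then $X\le(2\lambda+1)nD$. If A6 also holds, then*
$$T\le4\lambda\sum_s\log_2\Big(1+\frac{\beta_{init}(s)}{\lambda}\Big)\le4\lambda n\log_2\Big(1+\frac{2D}{\lambda}\Big),$$
*where the sum is over reachable states and $\beta_{init}$ is the value of $\beta$ before the first trial.*

**Proof:**
By Lemma 6, the sum of $\Delta$ over all trials is at most $nD$, and the sum of $U$ is at most $2nD$. This bounds $X$.

Now consider the product over reachable states
$$\Phi:=\prod_s\Big(1+\frac{\alpha(s)}{\lambda}\Big)\Big(1+\frac{\beta(s)}{\lambda}\Big)\ge1,$$
which never increases. By Lemma 6, iteration $t$ divides $\Phi$ by at least
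$$\Big(1+\frac{\delta_t}{\lambda+e}\Big)\Big(1+\frac{u_t}{\lambda+e}\Big).$$
A whole trial therefore divides $\Phi$ by at least $1+(\Delta+U)/(\lambda+e)$.

Under A6, a learning trial has $\Delta\ge1$, so
$$\Delta+U\ge\max(1,e/\lambda)\ge\frac{\lambda+e}{2\lambda}.$$
It thus lowers $\log_2\Phi$ by at least $\log_2(1+\frac1{2\lambda})\ge\frac1{2\lambda}$. Since $\alpha\le\beta$, the initial value of $\log_2\Phi$ is at most $2\sum_s\log_2(1+\beta_{init}(s)/\lambda)$. ■

**Theorem 3 (Convergence rate of FALCONS)**
*Under assumptions A1-4 and A6, FALCONS satisfies the following.*

1. *In an undirected state space,*
$$T\le8Wn\log_2(1+D/W)\le8Wn\log_2n,\qquad X\le(4W+1)nD.$$
*With unit costs, the travel cost is at most $8nD\log_2(1+D)+5nD$.*
2. *In any state space, $T\le nD$ and $X\le(2D+2W-1)nD$. With unit costs, the travel cost is at most $(3D+1)nD$.*

**Proof:**
Apply Lemma 7 with Lemma 5(2) and Lemma 5(3), and bound the travel cost by $TD+X$. The bound $T\le nD$ holds because each learning trial raises an h-value by at least one. ■

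**Lemma 8**
*Under assumptions A1-4 and A6, suppose that the state space is undirected with unit costs and that the initial g- and h-values are consistent. Then FALCONS and SOFT-FALCONS always pass the same set to TB2. With the same TB2, their executions are identical.*

**Proof:**
The values stay consistent by Lemma 1(3). Let $y$ and $z$ be successors of the current state. If $f(y)=f(z)$, both methods compare them by their h-values.

Suppose that $f(y)<f(z)$, so that FALCONS strictly prefers $y$. Then $\phi(y)\le\phi(z)-1$. Since $y$ and $z$ have a common neighbor, $g(z)-g(y)\le2$. Hence
$$h(y)-h(z)\le1<2(f(z)-f(y)),$$
and SOFT-FALCONS also strictly prefers $y$. ■

**Theorem 4 (Convergence rate of SOFT-FALCONS)**
*Under assumptions A1-4, SOFT-FALCONS satisfies $X\le5nD$ and $T=O(nm\log(2mK))$. If A6 also holds, then $T\le8n\log_2(1+D)$.*

**Proof:**
The first and last bounds follow from Lemmata 5(1) and 7. For the remaining bound, we group the learning trials by their excess.

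Case (i): $e=0$.
By Lemma 6, every h-value changed in the trial becomes exact. So there are at most $n$ such trials.

Case (ii): $\varepsilon<e\le2\varepsilon$, where $\varepsilon=2^i$ for an integer $i$.
The sum over reachable states
$$\sum_s\big(\min(\alpha(s),3\varepsilon)+\min(\beta(s),3\varepsilon)\big)$$
lies in $[0,6n\varepsilon]$ and never increases. By Lemma 6, iteration $t$ lowers it by at least $\min(\delta_t,\varepsilon)+\min(u_t,\varepsilon)$. By Lemma 5(1), the trial lowers it by at least $\min(\Delta+U,\varepsilon)\ge\varepsilon/2$. So each $i$ accounts for at most $12n$ trials.

It remains to count the integers $i$ that occur. A trial costs at most $C^*+X\le6nD$, so it executes at most $6n(K+1)\le12nK$ actions. Apply Lemma 2 to $H$. Every excess is then an integer combination of the $m$ action costs and the $n$ initial h-values, with coefficients of absolute value at most $J:=13nK$.

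Take $q$ occurring integers $i$ of the same parity, and one excess for each. In increasing order, each of these excesses is more than twice the preceding one, so their $2^q$ subset sums are distinct. Each subset sum is an integer combination of the same $m+n$ numbers, with coefficients of absolute value at most $qJ$. Therefore
$$2^q\le(2qJ+1)^{m+n}.$$
Since $n\le m+1$, this gives $q=O(m\log(2mK))$ for each of the two parities. ■

**Theorem 5 (Lower bounds for FALCONS)**
*Each of the following holds for some state space that satisfies A1-4 and has consistent initial values. A6 holds in parts 1-3. Part 1 uses a particular systematic TB2, and the other parts hold for every TB2.*

1. *Undirected, unit costs, any $D\ge2$ and $n\ge2D+2$: $\Omega(n)$ trials do not follow a shortest path, and together they cost $\Omega(nD)$.*
2. *Directed, unit costs, any even $D\ge12$ and $n\ge D+5$: $\Omega(nD)$ trials do not follow a shortest path, and together they cost $\Omega(nD^2)$.*
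3. *Undirected, degree at most five, at most $n$ states, integer costs at most $W$, where $4\le W\le2^{n/10}$: $\Omega(nW)$ trials do not follow a shortest path.*
4. *Undirected, degree at most five, $n=5k+8$ states, costs in $[1,1+\epsilon]$, for any $k\ge0$ and $0<\epsilon\le1$: more than $2^{n/5-1}$ trials do not follow a shortest path.*

**Proof:**
By P1, P2, and Lemma 1(3), no g-value changes as long as $z_0$ is not visited, and the executions below never visit it. By the same lemma, H-UPDATE simply sets $h(s)$ to $\min_v(c(s,v)+h(v))$.

**1.** Use the Fan domain, and let TB2 prefer the states $v_i$ to $p_1$. Initially all f-values equal $L$. While some $v_i$ is unvisited, FALCONS moves from the start to such a state and raises its f-value to $L+1$. It then continues through $p_1,\dots,p_L$ without further changes. This gives $M=n-D-1$ trials of cost $D+1>C^*$.

**2.** Use the Relay domain. We say that a *phase of level $\theta$* begins when the agent arrives at $p_1$ while all core states have $\phi=\theta$. A phase of level $L+3$ begins in the first trial.

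Let $L+3\le\theta\le2L-2$. While all core states have $\phi\in\{\theta,\theta+2\}$, two facts hold.

- At $p_L$, the state $r$ is neither greedy nor selected. It has the same g-value as the states $v_i$, and $\phi(r)=2L+1>\theta+2$.
- At $v_i$ or $q$, the state $z_1$ is not greedy, because $h(q),h(q')\le\theta-L<h(z_1)$. However, $f(z_1)=h(s_{start})$. So $z_1$ is selected exactly when the other successor has $\phi>h(s_{start})$.

The phase therefore runs as follows. The agent continues through $p_L$, some $v_i$, and $q$ to $q'$. It raises $\phi(q')$ to $\theta+2$, returns to $q$, raises $\phi(q)$ to $\theta+2$, and leaves through $z_1$.

Each of the next $M$ trials moves to a state $v_i$ with $\phi(v_i)=\theta$, raises this value to $\theta+2$, and leaves through $z_1$. The next $L$ trials raise $p_L,\dots,p_1$, one per trial, and also leave through $z_1$. The following trial raises $p_0$, and a phase of level $\theta+2$ begins.

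There are $\lfloor(L-3)/2\rfloor$ phases of level at most $2L-2$. Each accounts for $M+L+1\ge n/3$ trials. These trials avoid $r$, so each costs at least $2L+2=D>C^*$.

**3 and 4.** Use the Diamond domain, and let $\theta$ denote the current value of $\eta(s_{start})$. Then
$$f(s)=LB+\max(\eta(s),\theta).$$
For $s$ in layer $j$, define the *price* of a neighbor $s'$ as $c(s,s')+h(s')-(L-j)B$. A neighbor in the next layer has price $\eta(s')$ plus the surcharge of the edge. A neighbor in the previous layer has price at least $2B>2R$. FALCONS breaks ties in $f$ by price, and H-UPDATE sets $\eta(s)$ to the smallest price. By consistency, no price is below $\eta(s)$.

The *children* of a core state are its core neighbors in the next layer. Let $per(p_i):=\pi_i$ and $per(v_i):=per(w_i):=\pi_{i-1}$. We maintain the invariant that $\eta=0$ on the lane and that every core state satisfies
$$\theta\le\eta(s)\le\theta+per(s),\qquad \eta(s)\equiv\eta_{init}(s)\pmod{per(s)}.\tag{3}$$
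The invariant holds initially. The inequality $\theta\le\eta(s)$ always follows from consistency, because each core state can be reached from the start along forward edges without surcharge.

We claim that a trial beginning with $\theta<R$ changes exactly one value. It raises $\eta(s)$ from $\theta$ to $\theta+per(s)$ at some core state $s$, takes the exit of $s$, and follows the lane to the goal. Such a trial preserves the invariant. To prove the claim, let the agent be in a core state $s$ with $\eta(s)=\theta$, as it is at the start.

Case (i): some child has $\eta=\theta$.
The edge to this child has no surcharge, since $\eta(w_i)$ and $\eta(p_{i-1})$ differ modulo $\pi_{i-1}$ for $i\le k$. The child thus has the smallest possible f-value and the smallest possible price $\theta$. So no value changes, and the selected neighbor has price $\theta<R$. That neighbor must be a child with $\eta=\theta$, and we repeat the argument there.

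Case (ii): every child has $\eta>\theta$.
The exit leads to a state of smallest possible f-value, and no child has that f-value. The exit also has a lower price than all neighbors in the previous layer. So it is selected. We check with Equation 3 that the smallest price is $\theta+per(s)$.

- If $s=p_0$, then $R$ divides $\theta$, so $\theta=0$. There are no children, and the exit has price $R$.
- If $s=v_i$, or $s=w_i$ with $i>k$, then $\pi_{i-1}$ divides $\theta$. So $p_{i-1}$ has value and price $\theta+\pi_{i-1}$.
- If $s=w_i$ with $i\le k$, then $\theta\equiv\pi_i\pmod{2\pi_i}$. So $\eta(p_{i-1})=\theta+\pi_i$, and its price is $\theta+2\pi_i=\theta+\pi_{i-1}$.
- If $s=p_i$ with $1\le i\le k$, then $\pi_i$ divides $\theta$. The values of the two children are distinct multiples of $\pi_i$ in $(\theta,\theta+2\pi_i]$, so the smaller is $\theta+\pi_i$.
- If $s=p_i$ with $i>k$, then both children have value $\theta+1$.

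In the last four situations, $\theta+per(s)<2R$, so the exit does not offer a smaller price. On the lane, the next lane state has the smallest possible f-value and is the only neighbor of price zero. This proves the claim.

Each such trial raises a value, so $\theta$ eventually reaches $R$. The $3(N-k)$ states $p_i,v_i,w_i$ with $i>k$ have $per=1$ and start at $\eta=0$. By Equation 3, each of them has then been raised at least $R$ times. Every trial that raises one of them pays a surcharge of $2R$ and is therefore not shortest. Hence at least
$$3(N-k)2^k\tag{4}$$
trials do not follow a shortest path.

For part 3, let $R$ be the largest power of two with $3R+1\le W$, let $B=R+1$, and let $N=\lfloor(n-3)/5\rfloor$. All costs are at most $B+2R\le W$. We have $R\ge W/8$ and $k<n/10-\log_23<N/2$. Expression 4 is therefore $\Omega(nW)$.

For part 4, let $N=k+1$ and $B=\lceil2R/\epsilon\rceil$. Divide all costs and values by $B$, which does not affect any comparison. The costs now lie in $[1,1+\epsilon]$, and Expression 4 equals $3\cdot2^k>2^{n/5-1}$. ■

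In part 4, $m\le5n$. Together with Theorem 2, this gives the worst case of $2^{\Theta(m)}$ trials for costs in $[1,2]$.

**Theorem 6 (Lower bound for SOFT-FALCONS)**
*For all integers $n\ge5$ and $D\ge2n$, there is a directed state space with consistent initial values, satisfying A1-4 and A6, in which SOFT-FALCONS has $T=\Omega(n\log D)$.*

**Proof:**
Use the Loop domain with $L=n-4$ and $E=D-n+3\ge D/2+3$. Then $C^*=L+E$. As in Theorem 5, the g-values never change and the h-values stay consistent. Let $\gamma:=C^*-\phi$, which initially equals $E-1$ at every $p_j$.

At $p_L$, the quantity minimized in Step 2 equals $E+2\phi(p_0)$ for the goal and is at least $3\phi(p_{L+1})-L$ for $p_{L+1}$. So the agent enters $p_{L+1}$ only if $\gamma(p_{L+1})\ge\frac23\gamma(p_0)$. By consistency, the update there raises the h-value by at most two. Since $\gamma(p_0)$ never increases, at all times
$$\gamma(p_L)\ge\gamma(p_{L+1})\ge\tfrac23\gamma(p_0)-2,$$
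where the first inequality also follows from consistency.

In each trial, each $p_j$ with $j<L$ is visited once and copies the value of $\gamma(p_{j+1})$ from the end of the previous trial. Let $\gamma_i$ be the value of $\gamma(p_0)$ after $i$ trials. Then $\gamma_{i+L}\ge\frac23\gamma_i-2$, and hence
$$\gamma_{jL}+6\ge(2/3)^j(E+5).$$
If $(3/2)^j<(E+5)/6$, then $h(s_{start})<C^*$ throughout the first $jL$ trials. By Lemma 4(1), all of them are learning trials. The largest such $j$ is $\Omega(\log D)$. ■

**Corollary 1**
*With A5 added to their assumptions, Theorems 1-6 and Lemma 8 also hold for the two methods without G-UPDATE.*

**Proof:**
The g-values are now constant and consistent. They therefore satisfy the statements about $g$ in Lemmata 1 and 2, and the upper bounds use no other property of G-UPDATE. In the lower bounds, G-UPDATE never changes a value. ■
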